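# Optimal risk bounds from a single merge under potentially heavy-tailed feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study divide-and-conquer learning in which $k$ workers each make one pass over $n/k$ observations, after which their outputs are merged once. The losses are convex and smooth, the risk is $\mu$-strongly convex with condition number $\kappa$, and the gradient at the optimum is only assumed to have a finite second-moment matrix $\Sigma$. With $k\asymp\log(1/\delta)$ workers, Holland (2020) bounded the excess risk at confidence $1-\delta$ by $O(\kappa^2\operatorname{tr}\Sigma\,\log(1/\delta)/(\mu n))$. For every $k$, and without knowledge of $\Sigma$, we obtain
$$O\!\left(\frac{k\operatorname{tr}\Sigma+\|\Sigma\|\log(1/\delta)}{\mu n}\right)$$
after an explicit burn-in. We also show that no first-order procedure with one merge can do better. The main idea is to have each worker report a radius along with its candidate, and to merge the resulting balls. Without strong convexity, the same technique removes the need for validation data and for moment bounds on the loss.

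## 1 Introduction

A risk bound is most useful when it describes a procedure that can be run at scale. Given a loss $f(w;z)$, a data distribution and a candidate set $\mathcal W\subseteq\mathbb R^d$, write
$$R(w)=\mathbf E f(w;Z),\qquad \Delta(w)=R(w)-\min_{\mathcal W}R$$
for the risk and the excess risk. From $n$ independent observations we want an output $\widehat w$ satisfying $\mathbf P\{\Delta(\widehat w)>\varepsilon\}\le\delta$. Holland [10] proposes three criteria for such a guarantee:

1. **Transparency:** the output being analyzed should be computable.
2. **Strength:** $\varepsilon$ should be small under weak assumptions on the data.
3. **Scalability:** the computation should remain cheap on large problems.

This paper determines how much strength can be retained in the simplest parallel architecture.

**Our problem setting.** There are $k$ workers, each holding $m$ observations, so $n=km$. They do not communicate until a final merge. Gradients are potentially heavy-tailed: their second moments are finite but unknown, and higher moments need not exist. Throughout, $L=\log(2/\delta)$.

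## 2 Context and contributions

**Distance-based merging: scalable, but sensitive to conditioning.** Nemirovsky and Yudin [17], Minsker [15], and Hsu and Sabato [11] boost confidence by returning a point close to most of several independent candidates. Holland [10, Thm. 6] applies this to stochastic gradient descent (SGD) with $k\asymp L$, and obtains excess risk of order $\kappa^2\operatorname{tr}\Sigma\,L/(\mu n)$. (This is the printed bound under the normalization $\mu=1$.) One factor of $\kappa$ can be saved by working with distances throughout. The other comes from converting the final distance into a risk. Davis et al. [5] reduce the overhead to a power of $\log\kappa$, but use about $\log\kappa$ consecutive merges.

**Sequential robust methods: strong, but serial.** Truncating gradients gives high-probability bounds without this overhead [9, 16]. Das et al. [4] and Liu [13] reduced the coefficient of $L$ from $\operatorname{tr}\Sigma$ to $(\operatorname{tr}\Sigma\,\|\Sigma\|)^{1/2}$. For non-smooth problems, Zhang et al. [25] recently obtained the sub-Gaussian noise term $(\operatorname{tr}\Sigma+\|\Sigma\|L)/(\mu n)$. These results concern a sequential oracle. Confining such a method to one worker multiplies the confidence term by $k$, while merging several copies by distance brings back $\kappa$.

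**One-shot learning: known limits on accuracy.** A single round of communication generally cannot recover the accuracy of the pooled sample. This was shown for short messages by Salehkaleybar et al. [20], and for a general stochastic gradient oracle by Woodworth et al. [23]. Those bounds hold at constant confidence or in expectation, so they leave the price of high confidence open.

**Our contributions.** We show that the price of confidence can be shared fully among the workers, with no loss from conditioning.

- With $k\asymp L$ workers running plain SGD, a new merge removes the entire factor $\kappa^2$ from [10, Thms. 1 and 6] (Theorem 1).
- For every $k$ and $\delta$, a one-pass procedure attains $(k\operatorname{tr}\Sigma+\|\Sigma\|L)/(\mu n)$ without knowing $\Sigma$. This is our main result (Theorem 5).
- This rate is optimal among first-order procedures with one merge (Theorem 8). Black-box merges that see only the candidates must lose nearly a factor of $\kappa$ (Proposition 9).
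- Without strong convexity, we remove the validation sample and the loss-variance assumption from [10, Thm. 7] (Theorem 10).

## 3 Theoretical analysis

### 3.1 Preliminaries

**Notation.** Vector norms are Euclidean and matrix norms are spectral. We write $\Pi$ for projection onto $\mathcal W$, $I\{\cdot\}$ for an indicator, and $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant that may change between occurrences; numbered constants are fixed. All workers share an initial point $w_0\in\mathcal W$.

**Technical conditions.** The set $\mathcal W$ is closed and convex. Each $f(\cdot;z)$ is convex on $\mathbb R^d$, and $R$ is finite and attains its minimum over $\mathcal W$ at $w^*$. We use the following conditions as needed.

- **A1**$(\mu)$. The risk is $\mu$-strongly convex on $\mathcal W$.
- **A2**$(\beta,V)$. We can compute directions $G(w;Z)$ with $\mathbf EG(w;Z)\in\partial R(w)$ and $\mathbf E\|G(w;Z)\|^2\le6\beta\Delta(w)+V$ for all $w\in\mathcal W$.
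- **A3**$(\beta)$. Each $f(\cdot;z)$ has a $\beta$-Lipschitz gradient on $\mathbb R^d$, and $\Sigma=\mathbf E[\nabla f(w^*;Z)\nabla f(w^*;Z)^\top]$ is finite.

Under A1 we take $\beta\ge\mu$ and put $\kappa=\beta/\mu$. Under A3, co-coercivity [18, Thm. 2.1.5] and the optimality of $w^*$ give
$$\mathbf E\|\nabla f(w;Z)-\nabla f(w^*;Z)\|^2\le2\beta\Delta(w),\qquad w\in\mathcal W.\tag{1}$$
Hence A3$(\beta)$ implies A2$(\beta,2\operatorname{tr}\Sigma)$.

Conditions A1 and A3 are the hypotheses of [10, Thm. 6], with smoothness read globally, as in the result of Nguyen et al. [19] on which that theorem rests. Condition A2 also covers Lipschitz losses, smooth or not. It further covers a smooth risk with an interior minimizer and bounded gradient variance, as in [10, Thm. 7].

**Choice of sub-process.** We use projected SGD without clipping, and record one extra number.

> **Algorithm 1.** $\mathtt{Run}[c;G,T]$, using $2T$ fresh observations.
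>
> 1. Starting at $c\in\mathcal W$, take $T$ projected SGD steps with step sizes $4/(\mu q_t)$, where $q_t=12\kappa+(t-\lfloor T/2\rfloor)_+$ for $t=0,\dots,T-1$. Call the result $x_0$.
> 2. With $\eta=1/(\mu T)$ and $G_t=G(x_t;Z_t)$, set $x_{t+1}=\Pi(x_t-\eta G_t)$ for $t=0,\dots,T-1$.
> 3. Return the pair
> $$w=\frac1T\sum_{t<T}x_t,\qquad \rho=2\max_{t\le T}\|x_t-x_0\|+\eta\Big(\sum_{t<T}\|G_t\|^2\Big)^{1/2}.$$

We view $(w,\rho)$ as a ball and define its *reach* to be $\|w-w^*\|+\rho$. This is the radius of the smallest ball around $w^*$ that contains it.

### 3.2 Under strong convexity

Our merge finds a small ball containing most of the reported balls, and averages their centers.

> **Algorithm 2.** $\mathtt{Merge}[(w_1,\rho_1),\dots,(w_k,\rho_k)]$.
>
> 1. For each $i$, let $\varrho_i$ be the $(\lfloor k/2\rfloor+1)$-th smallest of the numbers $\|w_j-w_i\|+\rho_j$, $j\le k$.
> 2. Let $\star$ minimize $\varrho_i$. Retain every $j$ with $\|w_j-w_\star\|+\rho_j\le\varrho_\star$.
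> 3. Return $(\bar w,2\varrho_\star)$, where $\bar w$ is the mean of the retained $w_j$.

Write $\mathtt{Boost}[c;G,\ell,T]$ for $\mathtt{Merge}$ applied to $\ell$ independent copies of $\mathtt{Run}[c;G,T]$.

#### 3.2.1 Illustrative theorem for one run per worker

**Theorem 1.** *Assume A1$(\mu)$, A2$(\beta,V)$ and $\lfloor m/2\rfloor\ge6\kappa$. Let $\widehat w$ be the center returned by $\mathtt{Boost}[w_0;G,k,\lfloor m/2\rfloor]$. With probability at least $1-(2/3)^k$,*
$$\Delta(\widehat w)\le C\left(\frac{V}{\mu m}+\mu\|w_0-w^*\|^2e^{-m/(54\kappa)}\right).$$

Take $k=\lceil8\log(1/\delta)\rceil$ and $V=2\operatorname{tr}\Sigma$, as in [10, Thm. 6]. The first term is then $O(\operatorname{tr}\Sigma\,L/(\mu n))$. The sub-processes in [10] require $m+4\kappa\ge4\beta^2\|w_0-w^*\|^2/\operatorname{tr}\Sigma$. Under that condition our second term is at most a constant times the first, because $e^{-x}\le x^{-2}$.

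The proof uses three lemmas. All lemmas are proved in the appendix.

**Lemma 2.** *In any Euclidean space, with reach measured from any fixed point:*

*(a) Every ball retained by $\mathtt{Merge}$ has reach at most that of the output.*

*(b) If more than half of the inputs have reach at most $r$, the output has reach at most $9r$.*

An arbitrary point at distance $r$ from $w^*$ can have excess risk of order $\beta r^2$. The next lemma shows that on the event that a run has reach at most $r$, its excess risk has an exponential tail at the smaller scale $\mu r^2$. For later use we allow a fixed bias $b\in\mathbb R^d$, and suppose that for all $w\in\mathcal W$,
$$\mathbf EG(w;Z)-b\in\partial R(w),\qquad \mathbf E\|G(w;Z)\|^2\le6\beta\Delta(w)+V.\tag{2}$$
Put
$$\Lambda=e^{-T/(18\kappa)}\|c-w^*\|^2,\qquad a^2=\frac{\|b\|^2+V/T}{\mu^2},\qquad \Psi(r)=2+\frac{\|b\|}{\mu r}+\frac{V}{2T\mu^2r^2}.$$

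**Lemma 3.** *Assume A1$(\mu)$, (2) and $T\ge6\kappa$. The output $(w,\rho)$ of $\mathtt{Run}[c;G,T]$ satisfies:*

*(a) $\mathbf P\{\mathrm{reach}^2>C(\Lambda+a^2)\}\le1/16$.*

*(b) For every $r>0$,*
$$\mathbf E\exp\left(\frac{I\{\mathrm{reach}\le r\}\,\Delta(w)}{2\mu r^2}\right)\le e^{\Psi(r)}.$$

The merge preserves both properties and raises the confidence level.

**Lemma 4** (Boosting the confidence with balls). *Under the same assumptions, the output $(w,\rho)$ of $\mathtt{Boost}[c;G,\ell,T]$ satisfies the following, for an absolute constant $C_1\ge1$:*

*(a) $\mathbf P\{\mathrm{reach}^2>C_1(\Lambda+a^2)\}\le2^{-\ell}$.*

*(b) For every $r>0$,*
$$\mathbf E\exp\left(\frac{\ell\, I\{\mathrm{reach}\le r\}\,\Delta(w)}{4\mu r^2}\right)\le e^{\ell\Psi(r)}.$$

*Proof of Theorem 1.* Apply Lemma 4 with $\ell=k$, $b=0$ and $r^2=C_1(\Lambda+a^2)$. By part (a), the reach exceeds $r$ with probability at most $2^{-k}$, which already settles the case $r=0$. Otherwise $\Psi(r)\le3$, and part (b) with Markov's inequality gives
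$$\mathbf P\{\mathrm{reach}\le r,\ \Delta(\widehat w)>20\mu r^2\}\le e^{-2k}.$$
Finally, $2^{-k}+e^{-2k}\le(2/3)^k$ and $\lfloor m/2\rfloor\ge m/3$. $\square$

*Remark (Additional related literature).* The selection step of Algorithm 2 adapts the smallest-ball rule of [11, 17]. The two-phase schedule in step 1 of Algorithm 1 follows Stich [21]. Carmon and Hinder [3] use displacement and accumulated gradient norms to certify a step size. Lemma 3(b) rests on a self-normalized martingale inequality of the kind studied by Bercu and Touati [1]. What is new is that these observable quantities let the merge select runs whose excess risks have exponential tails, so that averaging them is safe. $\blacksquare$

#### 3.2.2 Extension to any number of workers

When $k<L$, each worker could simply perform $L/k$ runs, giving $\operatorname{tr}\Sigma\,L/(\mu n)$. To replace the trace by $\|\Sigma\|$, we add local stages of streaming variance reduction [8, 12]. Each stage needs a gradient estimate that also reports its own scale.

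> **Algorithm 3.** $\mathtt{Anchor}[g_1,\dots,g_N]$, where $N=\ell T$ and $K=48\ell$.
>
> 1. Let $\mathcal H$ index the $\min\{N,K^2\}$ vectors of largest norm.
> 2. Among $p\in[0,1]^N$ with $p_i=1$ for $i\notin\mathcal H$ and $\sum_i(1-p_i)\le K$, choose one that minimizes $\lambda=\|\sum_{i\in\mathcal H}p_ig_ig_i^\top\|$ to within a factor of two.
> 3. With the convention $\max\emptyset=0$, return
> $$\widehat g=\frac1N\sum_ip_ig_i,\qquad h=\frac1T\max\Big\{\sqrt{\lambda/K},\ \max_{i\notin\mathcal H}\|g_i\|\Big\}.$$

The parameters of the full procedure are
$$\ell=16\lceil L/k\rceil,\qquad S=\lceil\log_2\ell\rceil,\qquad T=\lfloor m/(14\ell)\rfloor,\qquad T_s=\lceil T\max\{1/S,2^{s-S}\}\rceil.$$

> **Algorithm 4.** Divide and conquer with radii.
>
> Each worker performs steps 1–3, using fresh observations for every call.
>
> 1. Set $(c_0,\rho_0)=\mathtt{Boost}[w_0;\nabla f,\ell,T]$ and $h_0=0$.
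> 2. For $s=1,\dots,S$, obtain $(\widehat g_s,h_s)$ by applying $\mathtt{Anchor}$ to $\ell T_s$ gradients at $c_{s-1}$. Then set
> $$G^{(s)}(w;Z)=\nabla f(w;Z)-\nabla f(c_{s-1};Z)+\widehat g_s,\qquad (c_s,\rho_s)=\mathtt{Boost}[c_{s-1};G^{(s)},\ell,T_s].$$
> 3. Report the ball in $\mathbb R^{(S+1)d}$ with center $(2^{s-S}c_s)_{s=0}^S$ and radius $\sum_{s=0}^S2^{s-S}(\rho_s+h_s/\mu)$.
>
> Apply $\mathtt{Merge}$ to the $k$ reports. Return the last block $\widehat w\in\mathcal W$ of the resulting center.

All calls to $\mathtt{Boost}$ are local, so the reports are the only communication. When $S\le T$, a worker uses at most $2\ell T+3\ell(3T+S)\le m$ observations. The only problem parameters the procedure needs are $\mu$ and $\beta$.

**Theorem 5.** *Assume A1$(\mu)$ and A3$(\beta)$. Let $k\ge1$, $\delta\in(0,1)$ and*
$$n\ge C\kappa\,(k+L)\log(2+L/k).$$
*With probability at least $1-\delta$, the output of Algorithm 4 satisfies*
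$$\Delta(\widehat w)\le C\,\frac{k\operatorname{tr}\Sigma+\|\Sigma\|L}{\mu n}+C\mu\|w_0-w^*\|^2\exp\left(-\frac{n}{C\kappa(k+L)}\right).$$

The first ingredient is an analogue of Lemma 4 for gradient estimates. Spectral reweighting, and its analysis by duality and Gaussian rounding, come from robust mean estimation [6, 7], as does comparison with a truncated empirical process [14]. The additional property needed here is part (b), which controls the error at all confidence levels at once whenever the reported scale is small.

**Lemma 6.** *Let $g_1,\dots,g_N$ be i.i.d., with $N=\ell T$, $T\ge12$ and $\Gamma=\mathbf Eg_1g_1^\top$. Put $\alpha^2=(\|\Gamma\|+\operatorname{tr}\Gamma/\ell)/T$ and $b=\widehat g-\mathbf Eg_1$. Then:*

*(a) $\mathbf P\{h>2\alpha\}\le2^{-\ell}$.*

*(b) For every $y>0$,*
$$\mathbf E\left[I\{h\le y\}\,e^{\ell\|b\|/(2y)}\right]\le\exp\big(\ell(32+2\alpha^2/y^2)\big).$$

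*(c) On the event $\{h\le y\}$, we have $\|\widehat g\|^2\le T(4y\|b\|+\alpha^2)$.*

The second ingredient carries these bounds through a worker's stages. Define
$$\omega^2=\frac{\|\Sigma\|+\operatorname{tr}\Sigma/\ell}{\mu^2T}+e^{-T/(18\kappa)}\|w_0-w^*\|^2,\qquad \omega_s=2^{(S-s)/2}\omega.$$
We may assume $\omega>0$, since otherwise every iterate equals $w^*$ almost surely.

Call deterministic radii $r_0,\dots,r_S$ *admissible* if $r_s\ge\omega_s$ for $s\ge0$ and $r_{s-1}\le2r_s$ for $s\ge1$. For such radii, set
$$J_s=I\{\|c_t-w^*\|+\rho_t\le r_t\text{ and }h_t\le\mu r_t\text{ for all }t\le s\},\qquad W_s=\frac{J_s\Delta(c_s)}{\mu r_s^2}.$$

**Lemma 7.** *There are absolute constants $\theta>0$ and $C_0,C_2\ge1$ such that under A1$(\mu)$, A3$(\beta)$ and $T\ge C_0\kappa S$:*

*(a) For all admissible radii and all $s$, we have $\mathbf Ee^{\theta\ell W_s}\le e^\ell$.*

*(b) For the radii $r_s=C_2\omega_s$, we have $\mathbf P\{J_S=0\}\le4(S+1)2^{-\ell}$.*

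*Proof of Theorem 5.* The sample-size condition ensures $T\ge C_0\kappa S$. Measure the reach of a report from the point $(2^{s-S}w^*)_{s=0}^S$.

A worker with $J_S=1$ for the radii of Lemma 7(b) reports a ball of reach at most
$$\sum_{s=0}^S2^{s-S}\cdot2C_2\omega_s\le7C_2\omega.$$
Since $\ell\ge16$, we have $16(S+1)2^{-\ell}\le2^{-\ell/2}$. By fact (H1) in the appendix, more than half of the workers therefore report such a ball, except with probability $2^{-k\ell/4}\le\delta/2$.

On this event, Lemma 2 shows that every retained report has reach at most $r=63C_2\omega$. By the form of the report, every retained worker then has $J_S=1$ for the admissible radii $r_s=2^{S-s}r$.

Let $W_S^{(1)},\dots,W_S^{(k)}$ be the workers' variables for these larger radii. They are independent, so Lemma 7(a) gives $\sum_jW_S^{(j)}\le2k/\theta$, except with probability $e^{-k\ell}\le\delta/2$. More than $k/2$ workers are retained, so convexity yields
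$$\Delta(\widehat w)\le\frac2k\,\mu r^2\sum_{j=1}^kW_S^{(j)}\le C\mu\omega^2.\tag{3}$$
To finish, substitute $T\ge m/(28\ell)$, $\ell\le16(1+L/k)$ and $\|\Sigma\|\le\operatorname{tr}\Sigma$. $\square$

#### 3.2.3 Comparison with other procedures

In a *one-merge first-order procedure*, each worker adaptively evaluates its own $m$ losses and their gradients at points of $\mathcal W$. This is its only access to the data. Observations may be reused, randomness may be shared, and the output may be any function of all the evaluations.

**Theorem 8.** *Fix $k,m,Q\ge1$, $\beta\ge6\mu>0$, $0<\sigma_0\le\sigma$ and $0<\delta<1/8$. Put*
$$\varepsilon=\frac{k\sigma^2+\sigma_0^2L}{\mu n}.$$
*There exist a dimension $d$ and a box $\mathcal W$ centered at $w_0=0$ with the following property. For every one-merge first-order procedure making at most $Q$ evaluations, some problem satisfying A1$(\mu)$ and A3$(\beta)$, with*
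$$\operatorname{tr}\Sigma\le\sigma^2,\qquad\|\Sigma\|\le\sigma_0^2,\qquad\mu\|w_0-w^*\|^2\le\varepsilon,$$
*has $\mathbf P\{\Delta(\widehat w)\ge2^{-13}\varepsilon\}>\delta$.*

The proof is in Appendix A.3. Its first part establishes the phenomenon of [20, 23] in our class, using a hidden hinge in the style of Woodworth and Srebro [24]. Its second part is a classical two-point bound.

Under the sample-size condition of Theorem 5, $\varepsilon$ is thus the dimension-free minimax rate for one merge. In particular, one merge attains the sub-Gaussian rate of the pooled sample exactly when $k\lesssim1+L\sigma_0^2/\sigma^2$.

| Method | Merges | Leading excess risk, times $\mu n$ |
|---|---|---|
| DC-SGD [10], $k\asymp L$ | 1 | $\kappa^2\operatorname{tr}\Sigma\,L$ |
| proxBoost [5] | $O(\log\kappa)$ | $\mathrm{polylog}(\kappa)\operatorname{tr}\Sigma\,L$ |
| Sub-Gaussian method [25] on one worker | none | $k\operatorname{tr}\Sigma+k\lVert\Sigma\rVert L$ |
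| Theorem 1, $k\asymp L$ | 1 | $\operatorname{tr}\Sigma\,L$ |
| Theorem 5, any $k$ | 1 | $k\operatorname{tr}\Sigma+\lVert\Sigma\rVert L$ |

*Table 1. The second and third rows hold under the assumptions of the cited papers, with their noise parameters in place of $\operatorname{tr}\Sigma$ and $\|\Sigma\|$.*

One might hope to improve the black-box boosting result [10, Lem. 4] by a better rule for combining points. The next result, also proved in Appendix A.3, shows that this can save only logarithmic factors.

**Proposition 9.** *Let $\kappa\ge3$, $d=\lceil40\log\kappa\rceil$, $\log(1/\delta)\ge C\log^2\kappa$ and $k\le9\log(1/\delta)$. Consider any possibly randomized rule mapping $k$ points of $\mathbb R^d$ to a point $\widehat w$. There are a $1$-strongly convex, $\kappa$-smooth risk and i.i.d. candidates with $\mathbf E\Delta(w_j)\le1$ for which*
$$\mathbf P\{\Delta(\widehat w)\ge\kappa/(C\log^2\kappa)\}>\delta.$$

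**Computational cost.** In Theorem 1, each worker performs $O(dm)$ arithmetic operations in $O(d)$ memory, apart from gradient evaluations and projections. The merge costs $O(dk^2)$, like the smallest-ball rule in [10].

In Theorem 5, each worker makes one pass and at most $2m$ gradient evaluations. It stores $O(\ell^2)$ vectors and performs $O(dm+dS\ell^4)$ operations, plus $S$ semidefinite programs. Once the Gram matrix is formed, these programs have dimension $O(\ell^2)$, independently of $d$ and $m$. The final merge costs $O(dSk^2)$.

### 3.3 Without strong convexity

In this setting, [10, Thm. 7] selects a candidate by robust validation. That requires a second sample and finite loss variance, which also appears in the bound. Since our leading terms contain no $\kappa$, we can instead apply the preceding procedures to the regularized loss
$$f_\nu(w;z)=f(w;z)+\frac\nu2\|w-w_0\|^2.$$
As in [10, Thm. 7], the tuning here uses bounds on the gradient noise.

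**Theorem 10.** *Let $D>0$ satisfy $\|w_0-w^*\|\le D$, and choose $\nu$ as in the proof.*

*(a) Under A2$(\beta,V)$ and $m\ge24$, the procedure of Theorem 1 satisfies, with probability at least $1-(2/3)^k$,*
$$\Delta(\widehat w)\le C\left(D\sqrt{V/m}+\beta D^2/m\right).$$

*(b) Assume A3$(\beta)$, $\operatorname{tr}\Sigma\le\sigma^2$, $\|\Sigma\|\le\sigma_0^2$ and $n\ge C(k+L)\log(2+L/k)$. Algorithm 4 satisfies, with probability at least $1-\delta$,*
$$\Delta(\widehat w)\le C\left(D\sqrt{\frac{k\sigma^2+\sigma_0^2L}{n}}+\frac{\beta D^2(k+L)\log(2+L/k)}{n}\right).$$

*Proof.* Let $w_\nu$ and $\Delta_\nu$ be the minimizer and excess risk of the regularized problem. Comparing its minimum with its value at $w^*$ gives
$$\Delta(w)+\frac\nu2\|w-w_0\|^2\le\Delta_\nu(w)+\frac\nu2D^2.\tag{4}$$
In particular, $\|w_\nu-w_0\|\le D$ and $\Delta(w_\nu)\le\nu D^2/2$. In both parts it suffices to show $\Delta_\nu(\widehat w)\le C\nu D^2$.

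(a) Take $T=\lfloor m/2\rfloor$, $\nu=24\beta/T+\sqrt{V/T}/D$ and $\beta'=2\beta+\nu$. By (4), the direction $G+\nu(w-w_0)$ satisfies A2$(\beta',2V+3\beta'\nu D^2)$ for the regularized risk. Also $6\beta'/\nu\le T/2+6\le T$. Theorem 1 now gives the claim.

(b) The sample-size condition ensures $T\ge2C_0S$. Take
$$\nu=\frac{2C_0S\beta}{T}+\frac1D\sqrt{\frac{\sigma_0^2+\sigma^2/\ell}{T}},$$
so that $T\ge C_0S(\beta+\nu)/\nu$. By (1),
$$\mathbf E\|\nabla f_\nu(w_\nu;Z)-\nabla f(w^*;Z)\|^2\le2(\beta+\nu)\nu D^2.$$
The second-moment matrix $\Sigma_\nu$ of the regularized problem therefore obeys
$$\|\Sigma_\nu\|+\operatorname{tr}\Sigma_\nu/\ell\le2(\sigma_0^2+\sigma^2/\ell)+8(\beta+\nu)\nu D^2.$$
Thus $\omega^2\le CD^2$ for that problem, and (3) applies. $\square$

## 4 Future directions

Theorems 5 and 8 identify the rate available from a single merge, but several questions remain. We do not know whether the factor $\log(2+L/k)$ in the sample-size condition is necessary, and we do not claim that the exponentially decaying term is optimal. The merge trusts the reported radii, so dishonest workers would need a separate analysis, as would gradients of infinite variance. Finally, our constants are large and we have run no experiments. An empirical study of the simple procedure in Theorem 1 is a natural next step.

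## A Technical supplement

### A.1 Helper facts

**(H1)** If $k$ independent events each have probability at most $p$, then at least half of them occur with probability at most $(4p)^{k/2}$. This is a union bound over subsets.

**(H2)** For square-integrable $X$,
$$\mathbf Ee^{-X-X^2/2}\le e^{-\mathbf EX+\mathbf EX^2/2}.$$
Indeed, $(1+x+x^2/2)(1-x+x^2/2)=1+x^4/4\ge1$, so $e^{-x-x^2/2}\le1-x+x^2/2$. Take expectations and use $1+t\le e^t$.

**(H3)** Let $g_i$ be i.i.d. with second-moment matrix $\Gamma$, and let $\phi$ be $\gamma$-Lipschitz with $\phi(0)=0$. Symmetrization and contraction [2, Ch. 11] give
$$\mathbf E\sup_{\|v\|\le1}\sum_{i=1}^N\big(\phi(\langle v,g_i\rangle)-\mathbf E\phi(\langle v,g_i\rangle)\big)\le2\gamma\sqrt{N\operatorname{tr}\Gamma}.$$

**(H4)** Let $F=\sup_\psi\sum_{i=1}^N\psi(g_i)$ over a separable class, with $g_i$ i.i.d.

- If every $\psi$ is centered, bounded above by $1$, and has variance at most $v$, then Bousquet's inequality [2, Thm. 12.5] gives $\log\mathbf Ee^{F-\mathbf EF}\le(e-2)(Nv+2\mathbf EF)$.
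- If every $\psi$ takes values in $[0,1]$, then $F$ is self-bounding, and $\log\mathbf Ee^F\le(e-1)\mathbf EF$ [2, Thm. 6.12].

### A.2 Additional proofs for sections 3.2.1 and 3.2.2

*Proof of Lemma 2.* We have $\|\bar w-w_\star\|\le\varrho_\star$. Every retained ball is therefore contained in the output ball, which proves (a).

For (b), call an input good if its reach is at most $r$. Any good $i$ has $\varrho_i\le2r$, so $\varrho_\star\le2r$. The good and retained inputs are both strict majorities, so they intersect. Hence $w_\star$ is within $3r$ of the reference point, and $\bar w$ is within $5r$. Adding $2\varrho_\star\le4r$ proves (b). $\square$

*Proof of Lemma 3.* In either phase, write $d_t$ for the distance of the current iterate to $w^*$, $\Delta_t$ for its excess risk, and $\mathbf E_t$ for expectation given the past. A step of size $\eta_t$ from $x$ satisfies
$$d_{t+1}^2\le d_t^2-2\eta_t\langle G_t,x-w^*\rangle+\eta_t^2\|G_t\|^2.\tag{5}$$
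By A1 and (2),
$$\mathbf E_t\langle G_t,x-w^*\rangle\ge\Delta_t+\mu d_t^2/2-\|b\|d_t.$$

*First phase.* Here $\eta_t\le1/(3\beta)$, so the terms in $\Delta_t$ can be dropped. Using $2\|b\|d_t\le\mu d_t^2/2+2\mu a^2$, the quantity $y_t=(\mathbf Ed_t^2-4a^2)_+$ satisfies
$$y_{t+1}\le(1-2/q_t)y_t+A/q_t^2,\qquad A=16Ta^2.$$
Put $t_0=\lfloor T/2\rfloor\ge T/3$ and $q=12\kappa$. Summing a geometric series gives $y_{t_0}\le\Lambda+A/(2q)$.

For $t\ge t_0$, we have $q_t^2y_{t+1}\le(q_t-1)^2y_t+A$. Telescoping gives
$$(q-1+T-t_0)^2y_T\le(q-1)^2\Lambda+(q-1+T-t_0)A.$$
Thus $y_T\le\Lambda+2A/T$, and so $\mathbf E\|x_0-w^*\|^2\le\Lambda+36a^2$.

*Part (a).* In the second phase, $\eta\le1/(6\beta)$. Set
$$U_t=d_t^2+\eta^2\sum_{i<t}\|G_i\|^2+3a^2.$$
By (5),
$$\mathbf E_tU_{t+1}-U_t\le2\eta\|b\|d_t+2\eta^2V\le\frac{d_t^2+3a^2}{T}\le\frac{U_t}{T}.$$
Hence $(1+1/T)^{-t}U_t$ is a nonnegative supermartingale. Ville's inequality gives, for $x>0$,
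$$\mathbf P\Big\{\max_{t\le T}U_t>x\Big\}\le\frac{e(\Lambda+39a^2)}{x}.$$
The reach is at most $6\max_t\sqrt{U_t}$, which proves (a).

*Part (b).* Put $X_t=\eta\langle G_t,x_t-w^*\rangle/r^2$. Applying (H2) conditionally at each step shows that $\mathbf Ee^M\le1$, where
$$M=\sum_{t<T}\left(\mathbf E_tX_t-\tfrac12\mathbf E_tX_t^2-X_t-\tfrac12X_t^2\right).$$
On the event $\{\mathrm{reach}\le r\}$, we have $d_t\le r$ for all $t$ and $\eta^2\sum_t\|G_t\|^2\le r^2$. Consequently $\sum_tX_t^2\le1$, and summing (5) gives $\sum_tX_t\le1$. Whenever $d_t\le r$, we also have
$$\mathbf E_tX_t\ge\frac{\eta\Delta_t}{r^2}-\frac{\eta\|b\|}{r},\qquad \mathbf E_tX_t^2\le\frac{\eta\Delta_t+\eta^2V}{r^2}.$$
Convexity gives $\eta\sum_t\Delta_t\ge\Delta(w)/\mu$. On the event in question, therefore,
$$M\ge\frac{\Delta(w)}{2\mu r^2}-\Psi(r)+\frac12.$$
The expectation in (b) is thus at most $1+e^{\Psi(r)-1/2}$. This is at most $e^{\Psi(r)}$ because $\Psi(r)\ge2$. $\square$

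*Proof of Lemma 4.* Part (a) follows from Lemma 3(a), (H1) and Lemma 2(b). By Lemma 2(a) and convexity,
$$I\{\mathrm{reach}\le r\}\Delta(w)\le\frac2\ell\sum_{i=1}^\ell I\{\mathrm{reach}_i\le r\}\Delta(w_i).$$
The summands are independent, so Lemma 3(b) gives part (b). $\square$

*Proof of Lemma 6.* For $y>0$ and $\tau=Ty$, the definition of $\alpha$ gives
$$\frac{N\|\Gamma\|}{\tau^2}\le\frac{\ell\alpha^2}{y^2},\qquad \frac{\sqrt{N\operatorname{tr}\Gamma}}{\tau}\le\frac{\ell\alpha}{y}.\tag{6}$$

*Part (a).* The case $\alpha=0$ is trivial. Otherwise take $y=\alpha$ and define
$$H=\sup_{\|v\|\le1}\sum_i\min\{\langle v,g_i\rangle^2/\tau^2,1\}.$$
By (H3) and (6), $\mathbf EH\le5\ell$. Then (H4) gives $\mathbf P\{H>12\ell\}\le e^{-3\ell}$.

The number of indices with $\|g_i\|>\tau$ is binomial with mean at most $\ell^2$. It exceeds $K^2$ with probability at most $e^{2\ell^2-K^2}\le e^{-3\ell}$. Outside an event of probability $2e^{-3\ell}\le2^{-\ell}$, we thus have $H\le12\ell$ and $\|g_i\|\le\tau$ for all $i\notin\mathcal H$.

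Fix such a sample and a matrix $M\succeq0$ of trace one, and draw $v\sim\mathcal N(0,M)$. A standard normal $\xi$ satisfies $\mathbf E\min\{\xi^2,1\}\ge1/2$. Also $\min\{x\xi^2,1\}\ge\min\{x,1\}\min\{\xi^2,1\}$ for $x\ge0$. Therefore
$$\sum_i\min\Big\{\frac{g_i^\top Mg_i}{\tau^2},1\Big\}\le2\,\mathbf E_v\sum_i\min\Big\{\frac{\langle v,g_i\rangle^2}{\tau^2},1\Big\}\le2H\,\mathbf E_v\max\{1,\|v\|^2\}\le K.$$
It follows that $p_i=I\{g_i^\top Mg_i\le\tau^2\}$ is feasible and that $\sum_{i\in\mathcal H}p_ig_i^\top Mg_i\le K\tau^2$.

This last sum is bilinear in $(p,M)$, and both variables range over compact convex sets. By the minimax theorem, the minimum of $\lambda$ is at most $K\tau^2$. Hence $h\le\sqrt2\,\alpha$.

*Part (b).* Let $\phi$ clip a real number to $[-\tau,\tau]$, so that $|x-\phi(x)|\le x^2/(4\tau)$. On $\{h\le y\}$, we have $\lambda\le K\tau^2$, and vectors outside $\mathcal H$ have norm at most $\tau$. For $\|v\|\le1$, this gives
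$$N\langle v,\widehat g\rangle\le\sum_ip_i\phi(\langle v,g_i\rangle)+K\tau/4.\tag{7}$$
Replacing each $p_i$ by one changes the sum by at most $K\tau$. Moreover, $\mathbf E\phi(\langle v,g_1\rangle)\le\langle v,\mathbf Eg_1\rangle+\|\Gamma\|/(4\tau)$. Dividing by $2\tau$ and maximizing over $v$, we obtain
$$\frac{\ell\|b\|}{2y}\le F+\frac{N\|\Gamma\|}{8\tau^2}+30\ell,\qquad F=\sup_{\|v\|\le1}\sum_i\frac{\phi(\langle v,g_i\rangle)-\mathbf E\phi(\langle v,g_i\rangle)}{2\tau}.$$
By (H3), (H4) and (6),
$$\log\mathbf Ee^F\le\frac{3\ell\alpha}{y}+\frac{\ell\alpha^2}{4y^2}.$$
Part (b) follows from $30+3x+3x^2/8\le32+2x^2$.

*Part (c).* By (7) and $T\ge12$, we have $\|\widehat g\|\le\tau+K\tau/(4N)\le2\tau$. Since $\widehat g-b=\mathbf Eg_1$,
$$\|\widehat g\|^2\le2\|\widehat g\|\|b\|+\|\mathbf Eg_1\|^2.$$
Finally, $\|\mathbf Eg_1\|^2\le\|\Gamma\|\le T\alpha^2$. $\square$

*Proof of Lemma 7.* Set $\theta=1/(56\cdot76)$ and $C_0=8C_2^2/\theta$, where $C_2$ is chosen at the end.

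We first record three facts about a stage $s\ge1$, conditionally on the earlier stages. Put $B=\beta\Delta(c_{s-1})/T_s$, and let $\alpha$ and $b$ be the quantities of Lemma 6 for this stage. By (1) and $T_s\ge2^{s-S}T$,
$$\alpha^2\le2\mu^2\omega_s^2+8B.\tag{8}$$
Conditionally also on $(\widehat g_s,h_s)$, the direction $G^{(s)}$ has bias $b$. By (1), its second moment is at most $6\beta\Delta(w)+6\beta\Delta(c_{s-1})+3\|\widehat g_s\|^2$. On $\{h_s\le y\}$, Lemma 6(c) thus shows that (2) holds with
$$V/T_s=6B+12y\|b\|+3\alpha^2.\tag{9}$$
Lastly, $T_s\ge C_0\kappa$ and $r_{s-1}\le2r_s$ imply that on $\{J_{s-1}=1\}$,
$$B\le4\mu^2r_s^2W_{s-1}/C_0.\tag{10}$$

*Part (a).* At stage zero, $b=0$ and $V=2\operatorname{tr}\Sigma$. Since $r_0^2\ge\ell\omega^2$, we have $\Psi(r_0)\le3$. Lemma 4(b) gives $\mathbf Ee^{\ell W_0/4}\le e^{3\ell}$, and Jensen's inequality gives the claim for $s=0$.

For $s\ge1$, condition on the earlier stages and suppose $J_{s-1}=1$. Put $y=\mu r_s$ and $U=B/y^2$. By (8), $\alpha^2/y^2\le2+8U$. On $\{h_s\le y\}$, (9) then gives
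$$\Psi(r_s)\le5+15U+7\|b\|/y.$$
On this event, Lemma 4(b) and Jensen's inequality with exponent $1/14$ yield
$$\mathbf E\big[e^{\ell W_s/56}\mid\widehat g_s,h_s\big]\le\exp\left(\frac{\ell(5+15U)}{14}+\frac{\ell\|b\|}{2y}\right).$$
Off this event, $W_s=0$. Integrating with Lemma 6(b), we get
$$\mathbf E\big[e^{\ell W_s/56}\mid\text{earlier stages}\big]\le1+e^{\ell(37+18U)}\le e^{\ell(38+18U)}.$$
Apply Jensen's inequality with exponent $1/76$, followed by (10) and $C_0\ge2/\theta$. This gives
$$\mathbf E\big[e^{\theta\ell W_s}\mid\text{earlier stages}\big]\le e^{\ell/2+\ell U/4}\le e^{\ell/2}e^{\theta\ell W_{s-1}/2}.$$
The final bound also holds when $J_{s-1}=0$, since then $W_s=0$. By induction,
$$\mathbf Ee^{\theta\ell W_s}\le e^{\ell/2}\big(\mathbf Ee^{\theta\ell W_{s-1}}\big)^{1/2}\le e^\ell.$$

*Part (b).* The radii $C_2\omega_s$ are admissible. At stage zero, $\Lambda+a^2\le2\omega_0^2$. Lemma 4(a) therefore gives $\mathbf P\{J_0=0\}\le2^{-\ell}$, provided $C_2^2\ge2C_1$.

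For $s\ge1$, work on $\{J_{s-1}=1\}$. We successively exclude four events, each of probability at most $2^{-\ell}$.

1. By part (a), we may assume $W_{s-1}\le2/\theta$. Then (10) gives $B\le\mu^2\omega_s^2$, and (8) gives $\alpha^2\le10\mu^2\omega_s^2$.
2. Put $y=7\mu\omega_s\ge2\alpha$. By Lemma 6(a), we may assume $h_s\le y$.
3. By Lemma 6(b) and Markov's inequality, we may assume $\|b\|\le67y$. Then (9) gives $a^2\le C\omega_s^2$.
4. Strong convexity and $e^{-x}\le1/x$ give $\Lambda\le36B/\mu^2\le36\omega_s^2$. By Lemma 4(a), we may assume $\|c_s-w^*\|+\rho_s\le C\omega_s$.

The last constant depends on neither $C_0$ nor $C_2$. Choose $C_2$ to exceed it, as well as $7$ and $\sqrt{2C_1}$. Then $\mathbf P\{J_{s-1}=1,J_s=0\}\le4\cdot2^{-\ell}$, and summing over $s$ completes the proof. $\square$

### A.3 Additional proofs for section 3.2.3

*Proof of Theorem 8.* We give one construction for each of the two terms of $\varepsilon$, and use the one for the larger term.

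*The term $\sigma^2/(\mu m)$.* Arrange $N=8mq$ coordinates in $q$ rows of length $8m$. Take $q$ so large that $q\ge\sigma^2/\sigma_0^2$ and $Qe^{-N/128}\le1/4$. Put $r^2=\sigma^2/(32\mu^2m)$ and
$$\mathcal W=\{r(x,y):x\in\mathbb R^N,\ \|x\|_\infty\le2/\sqrt N,\ |y|\le1\}.$$
Draw the problem parameters $u\in\{\pm N^{-1/2}\}^N$ and $\chi\in\{\pm1\}$ uniformly and independently.

An observation selects one coordinate from each row, uniformly and independently. Let $\zeta$ equal $8mu$ on the selected coordinates and zero elsewhere. Then $\mathbf E\zeta=u$ and $\|\zeta\|^2=8m$. Independence of the rows gives $\|\operatorname{Cov}\zeta\|\le1/q$. Define
$$f(r(x,y);Z)=\mu r^2\left[\frac{\|x\|^2+y^2}{2}-2\langle\zeta,x\rangle+2\Big(\langle u,x\rangle-\frac{\chi y}{8}-\frac{47}{64}\Big)_+^2\right].$$
As a function of $w=r(x,y)$, this loss is $\mu$-strongly convex and $6\mu$-smooth.

At $(x,y)=(u,\chi/8)$, the argument of the hinge is $1/4$, and the gradient in $w$ is $2\mu r(u-\zeta,0)$. This has mean zero, so the point is $w^*$. It follows that $\operatorname{tr}\Sigma\le\sigma^2$, $\|\Sigma\|\le\sigma_0^2$ and $\mu\|w^*\|^2\le\varepsilon$.

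First run the procedure with the hinge term deleted. A worker's queries then depend on $u$ only through the at most $N/8$ coordinates selected by its own observations. At any query, these coordinates contribute at most $1/4$ to $\langle u,x\rangle$.

Conditionally on the worker's information, the remaining contribution is a sum of independent signs whose squared coefficients total at most $4/N$. By Hoeffding's inequality, it exceeds $1/4$ with probability at most $e^{-N/128}$. With probability at least $3/4$, all queries of all workers therefore satisfy $\langle u,x\rangle\le1/2$.

The hinge and its gradient vanish at such queries, because $1/2+1/8<47/64$. On this event, induction over the queries shows that the true run coincides with the modified run.

The modified run is independent of $\chi$, so its output has $\chi\widehat y\le0$ with probability at least $1/2$. The true output thus has this property with probability at least $1/4$. In that case strong convexity gives
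$$\Delta(\widehat w)\ge\frac{\mu r^2}{128}=2^{-12}\frac{\sigma^2}{\mu m}.$$
By averaging, the same probability bound holds for some fixed $(u,\chi)$.

*The term $\sigma_0^2L/(\mu n)$.* Take $t^2=\sigma_0^2L/(8\mu^2n)$, $\mathcal W=[-2t,2t]$ and $f(w;Z)=\mu(w-Z)^2/2$, where $Z\sim\mathcal N(\pm t,\sigma_0^2/\mu^2)$. Then $\Sigma=\sigma_0^2$ and $\mu t^2\le\varepsilon$.

The Kullback–Leibler divergence between the two laws of the full sample is $L/4$. By [22, Thm. 2.2], any test errs under one of them with probability at least $e^{-L/4}/4$, which exceeds $\delta$ when $\delta<1/8$. Applying this to the sign of $\widehat w$ gives $\Delta(\widehat w)\ge\mu t^2/2=\sigma_0^2L/(16\mu n)$ with probability greater than $\delta$. $\square$

*Proof of Proposition 9.* Let $e_1,\dots,e_d$ be the standard basis. Let $F_i$ be the convex hull of $\{e_j:j\ne i\}$, and let $z_i$ be its centroid. The risk
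$$R_i(x)=\tfrac12\|x-z_i\|^2+\tfrac{\kappa-1}{2}\operatorname{dist}(x,F_i)^2$$
is $1$-strongly convex and $\kappa$-smooth, with minimum zero. Let $P_i$ give mass $1/(d\kappa)$ to $e_i$ and split the rest equally among the other vertices. Since $R_i(e_i)\le\kappa$ and $R_i(e_j)\le1/2$ for $j\ne i$, we have $\mathbf E_{P_i}R_i\le1$.

Every $x$ is at distance at least $1/(2d)$ from some $F_i$. Otherwise every coordinate of $x$ would be below $1/(2d)$, while the coordinates would sum to more than $1-1/(2\sqrt d)\ge1/2$.

Now draw the candidates uniformly from the vertices. For some $i$, the output satisfies $R_i(\widehat w)\ge(\kappa-1)/(8d^2)$ with probability at least $1/d$. Let $n_i$ count the candidates equal to $e_i$. Since $\mathbf Ee^{n_i}\le e^{2k/d}$, we have $n_i\le2k/d+\log(2d)$ except with probability $1/(2d)$.

The likelihood ratio of $P_i^{\otimes k}$ to the uniform law is at least $\kappa^{-n_i}$. Under $P_i$, the stated lower bound on $R_i(\widehat w)$ therefore holds with probability at least
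$$\frac{\kappa^{-2k/d-\log(2d)}}{2d}\ge\exp\Big(-\frac{k}{20}-(1+\log\kappa)\log(2d)\Big)>\delta.\qquad\square$$
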